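# THE EXACT LARGE DEVIATION EXPONENT FOR ESTIMATING A FAMILY OF MEANS WITH BOUNDED VARIANCES

Claude

*Autonomous unpublished manuscript*

## 1. General Summary

We estimate the means of a countable family of functions from $n$ independent, identically distributed observations. The largest variance $\sigma^2$ in the family is finite and unknown. For each $\epsilon>0$ we give a reweighting of the sample for which the probability that some mean is missed by more than $\epsilon\sigma$ is at most
$$(1+\epsilon^2)^{-n/2}e^{o(n)}.$$
This is proved

- uniformly over all laws with finite variance on a finite-dimensional normed space;
- uniformly over laws of effective rank $o(n)$ on a Hilbert space;
- for each fixed law, when the family is equicontinuous or Glivenko–Cantelli and its increments between any two points are bounded.

No estimator has a better worst-case exponent, even for one function with known variance. On the real line our estimator is the maximum likelihood location of a Student distribution, and exactly one number of degrees of freedom greater than one is optimal for a given $\epsilon$.

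## 2. Introduction and Summary

Let $X_1,X_2,\dots$ be independent with common law $\mu$ on a complete separable metric space $\mathcal X$, and let $\mu_n$ be the empirical measure of the first $n$. Throughout, $\mathcal F$ is a countable family of measurable real functions such that
$$|x-x'|_{\mathcal F}:=\sup_{f\in\mathcal F}|f(x)-f(x')|<\infty\qquad\text{for all }x,x'.$$
Write $Qf=\int f\,dQ$ and
$$\|Q-Q'\|_{\mathcal F}=\sup_{f}|Qf-Q'f|,\qquad \sigma(Q)^2=\sup_f \operatorname{Var}_Q f .$$
In a normed space we take for $\mathcal F$ a countable weak\* dense subset of the dual unit ball. Then $\|Q-Q'\|_{\mathcal F}$ is the distance between the mean vectors.

Sethuraman [20] considered equicontinuous families whose envelope has all exponential moments. He found that $\Pr\{\|\mu_n-\mu\|_{\mathcal F}\ge\epsilon\}$ decays at the exponential rate of the worst single member of the family. Wu [22] later characterized the large deviation principle for bounded families. If only variances are finite, sample means need not converge exponentially at all, but other estimators do. We ask for the best exponent, and whether a family is still no harder than one function.

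Most earlier work concerns confidence $1-\delta$ with $\log(1/\delta)=o(n)$, or leaves constants unspecified.

- On the line, Catoni [4] attained the error $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$ with $\sigma$ known. Lee and Valiant [13] did so with $\sigma$ unknown. Van Parys and Zwart [21] study optimal scalar estimators by convex analysis.
- For vectors and general norms, sub-Gaussian bounds with unspecified or large constants are due to Lugosi and Mendelson [14, 15] and Depersin and Lecué [6].
- Combining optimal scalar estimates into one vector costs Jung's constant, which approaches $\sqrt2$ in Euclidean spaces and $2$ in general. Gupta, Hopkins and Price [10] reduced the Euclidean loss by a small factor. They left the regime $\log(1/\delta)\asymp n$ open. An estimator with the sharp constant in small fixed dimension has been announced by Lee, Mathashery, Valiant and Wang, as reported in [9].

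The regime $\log(1/\delta)\asymp n$ is that of [20], and it is the one treated here. On the line, the value of the exponent can be deduced from Nishiyama's Hellinger bound [17], because pairwise intersecting intervals have a common point. That argument fails already in the Euclidean plane.

**The estimator.** Fix $\epsilon>0$ and put
$$\theta=\operatorname{arsinh}\epsilon,\qquad r=\log\cosh\theta,\qquad \rho(\epsilon)=e^{-r}=(1+\epsilon^2)^{-1/2},$$
$$\beta=\frac{\tanh\theta}{\theta},\qquad \kappa=\frac{1-\beta}{2}. \tag{1}$$
Let $P$ be a probability measure with masses $P_i>0$ at finitely many points $x_i$. Call two points equivalent if $|x-x'|_{\mathcal F}=0$. If an equivalence class has mass at least $1-\kappa$, call $P$ *degenerate* and let $\hat P$ be $P$ conditioned on that class. Otherwise let $\hat P$ be the probability measure $p$ on the same points that minimizes
$$J(p)=-\sum_i P_i\log p_i+\kappa\log\sigma(p)^2 . \tag{2}$$
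Lemma 1 shows that the minimizer exists and is unique, and that the problem is convex in logarithmic coordinates. Our estimator is $\hat\mu_n$, obtained by taking $P=\mu_n$. It uses one set of weights for all $f$. It depends on $\epsilon$ and $\mathcal F$, but not on $\sigma$.

**Theorem 1.** *Let $\mathcal X=R^k$ with any norm, and let $N=k(k+3)/2$. For every $\epsilon>0$, every $n$ and every $\mu$ with finite second moment,*
$$\Pr\{\|\hat\mu_n-\mu\|_{\mathcal F}>\epsilon\,\sigma(\mu)\}\le\binom{n+N}{N}\rho(\epsilon)^n . \tag{3}$$

For general families the dimension is replaced by a Rademacher average. With independent random signs $\omega_i$, write
$$\operatorname{Rad}_n(\mathcal G)=E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\omega_i g(X_i).$$
If $0<\sigma(\mu)<\infty$, let $\mathcal T$ consist of the functions $t_f=(f-\mu f)/\sigma(\mu)$. Let $\mathcal R$ consist of the square roots of finite rational convex combinations of the $t_f^2$. Put
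$$c_n(\mu)=\operatorname{Rad}_n(\tanh\mathcal T)+\operatorname{Rad}_n(\tanh\mathcal R).$$

**Theorem 2.** *For $\epsilon,\tau>0$ there is $\delta>0$, depending only on $\epsilon$ and $\tau$, such that if $0<\sigma(\mu)<\infty$, $n\ge1/\delta$ and $c_n(\mu)\le\delta$, then*
$$\Pr\{\|\hat\mu_n-\mu\|_{\mathcal F}>\epsilon\,\sigma(\mu)\}\le e^{\tau n}\rho(\epsilon)^n . \tag{4}$$

The standard two-point argument shows that the exponent cannot be improved.

**Theorem 3.** *Suppose $|x_0-x_1|_{\mathcal F}>0$. Let $T_n$ be any estimator with values in $R^{\mathcal F}$; it may depend on $\sigma(\mu)$. Then*
$$\sup_\mu\Pr\Big\{\sup_f|T_n(f)-\mu f|>\epsilon\,\sigma(\mu)\Big\}\ge\frac{e^{-\theta}}{2(n+1)}\,\rho(\epsilon)^n,$$
*where $\mu$ ranges over the laws on $\{x_0,x_1\}$.*

The upper bounds rest on a deterministic inequality in which the size of $\mathcal F$ plays no part. Let $K(P,Q)=\int\log(dP/dQ)\,dP$, with the value $\infty$ unless $P\ll Q$.

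**Theorem 4.** *Let $P$ have finite support. Every $Q$ with $\sigma(Q)<\infty$ and $K(P,Q)<\frac12\log(1+\epsilon^2)$ satisfies*
$$\|\hat P-Q\|_{\mathcal F}\le\epsilon\,\sigma(Q).$$

Thus the balls of radius $\epsilon\sigma(Q)$ about the means of all these $Q$ have an explicit common point, whatever the norm.

Since (3) holds for every $\epsilon$, it also applies when $\epsilon$ tends to zero. At confidence $1-\delta$, with $k^2\log n=o(\log(1/\delta))$ and $\log(1/\delta)=o(n)$, it gives the error $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$ in any norm. We make no claim that the subexponential factors in (3) and (4) are sharp.

Section 3 contains six lemmas, of which Lemma 4 is the main one. Section 4 proves the four theorems. Section 5 applies them to equicontinuous and Glivenko–Cantelli families, to Hilbert space, and to Student's likelihood.

## 3. Preliminaries

If $\sigma(\mu)<\infty$, then
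$$\sup_f|f(x)-\mu f|<\infty\quad\text{for every }x. \tag{5}$$
Indeed, choose $c$ with $\mu\{x':|x-x'|_{\mathcal F}\le c\}>1/2$. By Chebyshev's inequality this set meets $\{|f-\mu f|\le2\sigma(\mu)\}$ for each $f$.

Given the points $x_i$, let $\mathcal D$ be the closed convex hull of the matrices $\big((f(x_i)-f(x_j))^2\big)_{ij}$, $f\in\mathcal F$. It is compact, and $\sigma(p)^2=\max_{D\in\mathcal D}\frac12p^TDp$.

**Lemma 1.** *If $P$ is not degenerate, $J$ has a unique minimizer $p$ among strictly positive probability vectors. With $V=\sigma(p)^2$, there is $D\in\mathcal D$ such that*
$$V=\tfrac12p^TDp>0,\qquad P_i=\beta p_i+(1-\beta)\sum_j\Gamma_{ij},\qquad \Gamma_{ij}=\frac{p_ip_jD_{ij}}{2V}. \tag{6}$$

*Proof.* Given $p$, let $C$ be a class of largest $p$-mass. Comparing $C$ with the next largest class gives $\sigma(p)^2\ge c\,p(C^c)$, where $c>0$ does not depend on $p$. Since $p(C^c)\ge p_i$ for $i\notin C$,
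$$J(p)\ge\kappa\log c-\sum_{i\in C}P_i\log p_i-\Big(1-\frac{\kappa}{P(C^c)}\Big)\sum_{i\notin C}P_i\log p_i .$$
Here $P(C^c)>\kappa$. So $J$ tends to infinity at the boundary of the simplex, and a minimizer exists.

Write $p_i=e^{y_i}/\sum_j e^{y_j}$. Then
$$J=-\sum_iP_iy_i+\beta\log\sum_ie^{y_i}+\kappa\max_{D\in\mathcal D}\log\Big(\tfrac12\sum_{ij}D_{ij}e^{y_i+y_j}\Big).$$
This is convex in $y$, and strictly convex modulo constant vectors. Uniqueness follows.

At the minimizer, the maximizing matrices $D$ form a compact convex set. So do the corresponding gradients in $p$, whose coordinates are $-P_i/p_i+\kappa(Dp)_i/V$. One of these gradients must be a constant vector. Otherwise separation and Danskin's formula would give a direction of descent within the simplex. Multiplying by $p_i$ and summing shows that the constant is $2\kappa-1=-\beta$. This is (6). ∎

The estimator is measurable, being the unique minimizer of a function continuous in $p$ and measurable in the sample.

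The next lemma is due to Nishiyama and Sason [19] and Nishiyama [18]. We include its short proof.

**Lemma 2.** *Let two probability measures have densities $p,q$. Suppose that the means of a function $t$ under them differ by $\Delta$, and that its variances are at most $V>0$ and $\sigma^2>0$ respectively. Let $p^\circ,q^\circ$ be laws on the same two real points, with means differing by $\Delta$ and variances exactly $V$ and $\sigma^2$. Then*
$$K(p,q)\ge K(p^\circ,q^\circ),\qquad \int p^{1-s}q^s\le\sum (p^\circ)^{1-s}(q^\circ)^s\quad(0<s<1).$$

*Proof.* For $0<\lambda<1$ put $m=\lambda p+(1-\lambda)q$ and $I_\lambda=\int(p-q)^2/m$. By the Cauchy–Schwarz inequality,
$$I_\lambda\ge\frac{\Delta^2}{\lambda V+(1-\lambda)\sigma^2+\lambda(1-\lambda)\Delta^2},$$
since the denominator bounds $\operatorname{Var}_m t$. For $p^\circ,q^\circ$ there is equality, because all centred functions on two points are proportional. Both assertions now follow from the identities
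$$K(p,q)=\int_0^1(1-\lambda)I_\lambda\,d\lambda,\qquad \int\frac{pq}{m}=1-\lambda(1-\lambda)I_\lambda,$$
$$p^{1-s}q^s=\frac{\sin\pi s}{\pi}\int_0^1\frac{pq}{m}\,\lambda^{s-1}(1-\lambda)^{-s}\,d\lambda .\qquad ∎$$

We next parametrize the two-point pairs that will be needed. For real $\chi$ define $a$, $d$ and $\psi$ by
$$a=\tanh\chi,\qquad\sinh d=\sinh\theta\cosh\chi,\qquad\sinh\psi=\tanh\theta\sinh\chi. \tag{7}$$
Then $\cosh d=\cosh\theta\cosh\psi$ and $a\sinh d=\cosh\theta\sinh\psi$. Hence
$$\frac{\cosh(\chi\pm d)}{\cosh\chi}=e^{r\pm\psi},\qquad\tanh\psi=a\tanh d. \tag{8}$$
Write $\mathrm{kl}(u,v)$ for $K$ between the laws on $\{-1,1\}$ with means $u$ and $v$.

**Lemma 3.** *For $\chi>0$ put*
$$\xi=\chi-\operatorname{artanh}(\beta a),\qquad A=\psi-\beta ad,\qquad B=\mathrm{kl}(\beta a,a)=\log\frac{\cosh\chi}{\cosh(\chi-\xi)}-\beta a\xi .$$
*Then $0<\xi<d$ and $0\le A\le B$.*

*Proof.* We have $\operatorname{sech}^2\theta<\beta<1$. Therefore
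$$0<\sinh\xi=\frac{(1-\beta)a\cosh\chi}{\sqrt{1-\beta^2a^2}}\le\sqrt{1-\beta}\,\cosh\chi<\sinh d .$$

Fix $\chi$ and let $\theta$ vary, with primes denoting derivatives in $\theta$. Both $A$ and $B$ tend to $0$ as $\theta\to0$. From (1), (7) and (8),
$$d'=\frac{\tanh d}{\tanh\theta},\qquad\psi'=\frac{a\tanh d}{\sinh\theta\cosh\theta},\qquad\frac{\beta'}{\beta}=\frac1{\sinh\theta\cosh\theta}-\frac1\theta<0 .$$
With $h=1/\beta$, these give
$$A'=-\beta'a\,(d-h\tanh d),\qquad B'=-\beta'a\,\xi .$$
It is therefore enough to prove, for all $\theta,\chi>0$, that
$$0\le d-h\tanh d\le\xi . \tag{9}$$
The left inequality holds because $d\ge\theta$ and $x/\tanh x$ is increasing.

For the right inequality, fix $\theta$ and regard $\Phi=\exp(2d-2h\tanh d)$ as a function of $z=\sinh^2d$. It equals $1$ at $d=\theta$. With $T=\tanh d$,
$$\frac{d\Phi}{dz}=\frac{(1+T)^2}{T}\,e^{-2hT}\big(1-h(1-T^2)\big).$$
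Since $1-T^2\ge2T^2(1-T)$,
$$1-h(1-T^2)=T^2-(h-1)(1-T^2)\le T^2e^{-2(h-1)(1-T)} .$$
The function $T(1+T)^2e^{2-2T}$ increases on $(0,1]$, so
$$\frac{d\Phi}{dz}\le e^{-2h}\,T(1+T)^2e^{2-2T}\le4e^{-2h}.$$
Integration gives $\Phi\le1+4e^{-2h}\sinh^2\theta\,\sinh^2\chi$. On the other hand,
$$e^{2\xi}=1+\frac{2a(1-\beta)}{(1-a)(1+\beta a)}\ge1+2(1-\beta)\sinh^2\chi .$$
Thus (9) will follow from the chain
$$2e^{-2h}\sinh^2\theta\le\frac6{e^2}\cdot\frac{\theta^2}{3+\theta^2}\le\frac{5\theta^2}{15+6\theta^2}\le1-\beta . \tag{10}$$

For the first inequality, the function $2h-2\log\sinh\theta+\log(\theta^2/(3+\theta^2))$ tends to $2-\log3$ at $0$. Its derivative is
$$\frac6{\theta(3+\theta^2)}-\frac{2\theta}{\sinh^2\theta},$$
which is nonnegative because $\sinh^2\theta\ge\theta^2+\theta^4/3$. The second inequality follows from $e^2>36/5$. The third follows from the expansion
$$\theta(15+\theta^2)\cosh\theta-(15+6\theta^2)\sinh\theta=\sum_{j\text{ odd}}(j-1)(j-3)(j-5)\frac{\theta^j}{j!}\ge0 .\qquad ∎$$

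**Lemma 4.** *Let $P$ be a strictly positive probability vector on a finite set $S$. Let $Q$ be a probability measure on a space containing $S$, with masses $q_i$ at the points of $S$, and suppose $K(P,Q)<r$. Let $\sigma>0$ and let $t$ be a function with $\operatorname{Var}_Qt\le\sigma^2$.*

*(a) Suppose that (6) holds for a strictly positive probability vector $p$ and a symmetric matrix $D$ with nonnegative entries. Suppose also that $\operatorname{Var}_pt\le V$ and $\frac12q^TDq\le\sigma^2$. Then*
$$V<\sigma^2e^{r/\kappa}\qquad\text{and}\qquad|pt-Qt|<\epsilon\sigma .$$

*(b) If $t$ equals a constant $c$ on a set $C\subset S$ with $P(C)\ge1-\kappa$, then $|c-Qt|<\epsilon\sigma$.*

*Proof.* (a) All $q_i$ are positive. Put $\ell_i=q_i/p_i$ and $L=-\sum P_i\log\ell_i$, so that $K(P,Q)=K(P,p)+L$. The matrix $\Gamma$ is symmetric and its entries sum to one. By Jensen's inequality,
$$\sum_{ij}\Gamma_{ij}\log\ell_i=\frac12\sum_{ij}\Gamma_{ij}\log(\ell_i\ell_j)\le\frac12\log\frac{q^TDq}{2V}\le\frac12\log\frac{\sigma^2}V .$$
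Hence (6) gives
$$L\ge\beta K(p,Q)+\kappa\log(V/\sigma^2). \tag{11}$$
Since $L<r$, this proves the bound on $V$.

Suppose now that $\Delta=|pt-Qt|\ge\epsilon\sigma$. Increasing $\sigma$ preserves the hypotheses, so we may assume $\Delta=\epsilon\sigma$. Define $\psi$ by $\sqrt V/\sigma=e^{r+\psi}$, and then $\chi,a,d$ by (7). Let $p^\circ,q^\circ$ be the laws on $\{-1,1\}$ with means $\tanh\chi$ and $\tanh(\chi+d)$, both dilated by the factor $\sqrt V\cosh\chi$. By (7) and (8), their variances are $V$ and $\sigma^2$, and their means differ by $\sigma\sinh d/\cosh\chi=\Delta$. Lemma 2 gives
$$K(p,Q)\ge r+\psi-ad,\qquad\sum_ip_i\ell_i^s\le\frac{\cosh(\chi+sd)}{\cosh\chi}\,e^{-s(r+\psi)} . \tag{12}$$
Substitution in (11) yields
$$L\ge r+\psi-\beta ad . \tag{13}$$
If $\chi\ge0$, then $K(P,Q)\ge L\ge r$ by Lemma 3, a contradiction.

If $\chi<0$, we use the term $K(P,p)$ as well. For $0<s<1$, Jensen's inequality gives $K(P,p)\ge-sL-\log\sum p_i\ell_i^s$. With (12) and (13),
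$$K(P,Q)\ge(1-s)L-\log\sum_ip_i\ell_i^s\ge r+\psi-\beta ad+\beta a\,sd-\log\frac{\cosh(\chi+sd)}{\cosh\chi}.$$
Take $\xi,A,B$ from Lemma 3 at $|\chi|$, and choose $s=\xi/d$. The right side becomes $r-A+B\ge r$, again a contradiction.

(b) If $|c-Qt|\ge\epsilon\sigma$, Cantelli's inequality gives $Q(C)\le\operatorname{sech}^2\theta<1-\kappa$. So $K(P,Q)$ is at least the divergence between the two-point laws that put masses $1-\kappa$ and $\operatorname{sech}^2\theta$ at $-1$. As $\chi\to\infty$ we have $a\to1$ and $e^{d-\chi}\to\epsilon$. That divergence is therefore the limit of
$$\mathrm{kl}\big(-\beta a,\tanh(d-\chi)\big)=r-A+B\ge r,$$
where the equality follows from (8). This contradicts $K(P,Q)<r$. ∎

The following is a form of the duality used in empirical likelihood. Let $\mathcal E_k$ be the compact convex set of polynomials in $(y,R)\in R^k\times R^1$ of the form
$$e(y,R)=(1,y^T)\,H\,(1,y^T)^T+\lambda R^2,\qquad H\succeq0,\quad\lambda\ge0,\quad\operatorname{tr}H+\lambda=1 .$$

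**Lemma 5.** *Let $P$ be a strictly positive probability vector on a finite set $S$, and let $(y_i,R_i)$, $i\in S$, be given. There are a probability measure $Q$ on $S\cup\{*\}$ and a value $y_*$ such that*
$$Qy=0,\qquad Q(yy^T)\preceq I,\qquad\sum_{i\in S}q_iR_i^2\le1,\qquad K(P,Q)=\max_{e\in\mathcal E_k}\sum_iP_i\log e(y_i,R_i).$$

*Proof.* Take a maximizer $e$ and put $q_i=P_i/e(y_i,R_i)$. Optimality gives $\sum q_ie'(y_i,R_i)\le1$ for all $e'\in\mathcal E_k$. Hence $\sum q_iR_i^2\le1$, and
$$I-\sum_iq_i\binom1{y_i}\binom1{y_i}^T=\begin{pmatrix}g&b^T\\b&G\end{pmatrix}\succeq0 .$$
Give $*$ the mass $g$. If $g=0$, then $b=0$ and any $y_*$ will do. Otherwise take $y_*=b/g$ and use $bb^T/g\preceq G$. ∎

**Lemma 6.** *For $b,\tau>0$ there is $\delta>0$ with the following property. If $\mathcal G$ is a countable class with $|g|\le b$ and $\mu e^g\le1$ for all $g\in\mathcal G$, and if $\operatorname{Rad}_n(\mathcal G)\le\delta$, then*
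$$E\exp\Big(\sup_{g\in\mathcal G}\sum_{i=1}^ng(X_i)\Big)\le e^{\tau n}.$$

*Proof.* Put $Z(x)=\sup_g\sum g(x_i)$. Let $\nu_1,\dots,\nu_n$ be the empirical measures of independent $\mu$-samples of size $m$, and let $\nu$ be their average.

Let $\bar W$ be the average of $m$ independent variables with mean $1$ and values in $[e^{-2b},e^{2b}]$. The inequality $\log w\ge(w-1)-(w-1)^2/w$ gives $E\log\bar W\ge-e^{4b}/m$. Changing one coordinate changes $Z$ by at most $2b$. Replacing $\mu$ by $\nu_i$ one coordinate at a time therefore gives
$$\log\int e^Zd\mu^n\le E\log\int e^Zd\nu_1\cdots d\nu_n+\frac{ne^{4b}}m .$$

Let $\mathcal N$ be an $\eta$-separated subset of $\mathcal G$ in $L^2(\nu)$ of largest size. Each $g$ differs from some member of $\mathcal N$ by at most $nm\eta$, summed in absolute value over the $nm$ points. Using $\log u\le u-1$, we obtain
$$\log\int e^Zd\nu_1\cdots d\nu_n\le nm\eta+\log|\mathcal N|+n\sup_g(\nu e^g-\mu e^g).$$

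We use symmetrization, contraction and Sudakov's inequality in their standard forms [12]. Since $\operatorname{Rad}_{nm}\le\operatorname{Rad}_n$, the last supremum has mean at most $2e^b\delta$. Let $w\in[0,b]$ be the Gaussian analogue of $\operatorname{Rad}_{nm}(\mathcal G)$, conditional on the $nm$ points. Sudakov's inequality gives $\log|\mathcal N|\le Cnm\,w^2/\eta^2$ with an absolute constant $C$. Truncating the Gaussian multipliers at level $u$ gives $Ew\le u\delta+b/u$, so $Ew^2\le2b\sqrt{b\delta}$. Altogether,
$$\frac1n\log Ee^Z\le\frac{e^{4b}}m+m\eta+\frac{2Cmb\sqrt{b\delta}}{\eta^2}+2e^b\delta .$$
Choose first $m$, then $\eta$, then $\delta$. ∎

## 4. Proofs of Theorems 1, 2, 3 and 4

**Proof of Theorem 4.** Let $q_i$ be the masses of $Q$ on the support of $P$. For each $f$,
$$\tfrac12\sum_{ij}q_iq_j(f(x_i)-f(x_j))^2\le\operatorname{Var}_Qf .$$
Hence $\frac12q^TDq\le\sigma(Q)^2$ for all $D\in\mathcal D$. Apply Lemma 4 with $t=f$ and any $\sigma>\sigma(Q)$. Use part (b) if $P$ is degenerate, and part (a) with Lemma 1 otherwise. ∎

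**Proof of Theorem 1.** The result is trivial for a point mass. By passing to the affine span of the support and changing coordinates, we may assume that $\mu$ has mean $0$ and covariance $I$. This can only decrease $N$.

Let $\mathcal E$ be the part of $\mathcal E_k$ with $\lambda=0$. It is a convex body of dimension $N$, and $\mu e=1$ for every $e\in\mathcal E$. Put $W(e)=\prod_{i\le n}e(X_i)$.

Lemma 5, with $P=\mu_n$, $y_i=x_i$ and $R_i=0$, gives a law $Q$ on $R^k$ with mean $0$ and covariance at most $I$, such that $nK(\mu_n,Q)\le\log\max_{\mathcal E} W$. In particular $\sigma(Q)\le\sigma(\mu)$. By Theorem 4, the event in (3) forces $\max W\ge e^{nr}$.

Let $e^*$ be a maximizer. The set $(1-s)e^*+s\mathcal E$ has relative volume $s^N$ in $\mathcal E$, and on it $W\ge(1-s)^nW(e^*)$. So the uniform average $\bar W$ of $W$ over $\mathcal E$ satisfies
$$\bar W\ge W(e^*)\int_0^1(1-s)^nNs^{N-1}ds=W(e^*)\binom{n+N}N^{-1}.$$
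Since $E\bar W=1$, Markov's inequality gives (3). ∎

**Proof of Theorem 2.** Rescale so that $\sigma(\mu)=1$. We shall show that a large error is detected by one of finitely many bounded classes to which Lemma 6 applies.

*Step 1: the classes.* Put $u=\tau/5$ and $b_0=\log(1+1/u)$. Choose $0<\eta<1/2$ so small that
$$\eta(r+b_0)\le u,\qquad\frac{\epsilon e^{-u/2}+(2\eta e^{r/\kappa})^{1/2}}{\sqrt{1-\eta}}\le\epsilon . \tag{14}$$
Put $\zeta=\eta\min(\beta,\kappa)$ and $M^2=8e^{(r+1)/\zeta}$. Let $\varphi_M:R^2\to[0,1]$ be Lipschitz, equal to $1$ on $[-M,M]^2$, and equal to $0$ outside $[-2M,2M]^2$. Choose $e_1,\dots,e_m\in\mathcal E_1$ so that every member of $\mathcal E_1$ is within $u$ of one of them on $[-M,M]^2$. Define
$$G_0=\frac{r+1}\zeta(1-\varphi_{M/2})-1,\qquad G_j=\log\frac{u+\varphi_Me_j}{1+u}\quad(1\le j\le m).$$
These choices depend only on $\epsilon$ and $\tau$. For $t\in\mathcal T$ and $R\in\mathcal R$ we have $\mu t=0$, $\mu t^2\le1$ and $\mu R^2\le1$. Using Chebyshev's inequality when $j=0$, we get
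$$\mu\, e^{G_j(t,R)}\le1\qquad(0\le j\le m). \tag{15}$$
We claim that the event in (4) implies
$$\max_{0\le j\le m}\ \sup_{t\in\mathcal T,\,R\in\mathcal R}\mu_nG_j(t,R)\ge r-3u . \tag{16}$$

*Step 2: removing distant points.* Write $P=\mu_n$ and $p=\hat\mu_n$, and choose $t\in\mathcal T$ with $|pt|>\epsilon$. Suppose first that $P$ is not degenerate, and take $D,V,\Gamma$ from Lemma 1.

Approximate $D$ by rational convex combinations of the matrices defining $\mathcal D$. By (5), the corresponding members of $\mathcal R$ converge on the sample, along a subsequence, to numbers $R_i$. For all nonnegative vectors $q$,
$$\tfrac12q^TDq\le\Big(\sum_iq_i\Big)\Big(\sum_iq_iR_i^2\Big), \tag{17}$$
because this holds for each single function. By continuity we may use the values $R_i$ in proving (16).

Let $U=\{i:|t(x_i)|\le M,\ R_i\le M\}$. If $P(U^c)>\zeta$, then $PG_0\ge r$ and (16) holds. Assume therefore that $P(U^c)\le\zeta$. By (6),
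$$p(U)\ge1-\eta,\qquad\Gamma(U\times U)\ge1-\eta .$$
Let $\tilde p$ be $p$ conditioned on $U$. Define $\tilde V,\tilde\Gamma,\tilde P$ on $U$ from $\tilde p$ and $D$ by the formulas (6). Then $\tilde\Gamma$ is $\Gamma$ conditioned on $U\times U$, and $\tilde V=V\,\Gamma(U\times U)/p(U)^2$. It follows that
$$(1-\eta)\tilde P\le P,\qquad V\le2\tilde V,\qquad(1-\eta)\operatorname{Var}_{\tilde p}t\le\tilde V,\qquad|\tilde pt-pt|^2\le\frac{\eta V}{1-\eta}. \tag{18}$$
The last bound is the Cauchy–Schwarz inequality for the covariance of $t$ and $1_U$ under $p$.

*Step 3: applying Lemma 4.* Apply Lemma 5 to $\tilde P$ and the pairs $(t(x_i),R_i)$. It gives $Q$ and $e\in\mathcal E_1$ with $K(\tilde P,Q)=\tilde P\log e$. We show that
$$\tilde P\log e\ge r-u . \tag{19}$$
Form $Q'$ by multiplying $Q$ by $e^{-u}$ and placing the remaining mass at a new point where $t=0$. Then $Q't=0$ and $\operatorname{Var}_{Q'}t\le e^{-u}$. By (17), $\frac12q'^TDq'\le e^{-u}$.

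If (19) fails, then $K(\tilde P,Q')<r$. Apply Lemma 4(a) to the function $\sqrt{1-\eta}\,t$, with $\sigma^2=e^{-u}$. It gives
$$\tilde V<e^{r/\kappa},\qquad\sqrt{1-\eta}\,|\tilde pt|<\epsilon e^{-u/2}.$$
By (18) and (14), $|pt|<\epsilon$. This contradiction proves (19).

If $P$ is degenerate, take $R=|t|$ and define $U$ as before. Again we may assume $P(U^c)\le\zeta$. The class of mass at least $1-\kappa$ then lies in $U$. Let $\tilde P$ be $P$ conditioned on $U$. Then $(1-\eta)\tilde P\le P$, and Lemma 4(b) gives (19) by the same construction of $Q'$.

In either case, some $j\ge1$ has $G_j\ge\log e-u$ on $[-M,M]^2$, so $\tilde PG_j\ge r-2u$. Since $G_j+b_0\ge0$ everywhere,
$$PG_j+b_0\ge(1-\eta)(r-2u+b_0)\ge r-3u+b_0 .$$
This proves (16).

*Step 4: the probability.* Each $G_j$ is Lipschitz and constant outside a compact set. It is therefore a Lipschitz function of $(\tanh t,\tanh R)$, say with constant $\Lambda$. Maurer's inequality [16] states that, for a $\Lambda$-Lipschitz function $G$ on $R^2$ and a countable set of pairs of vectors $(v,v')$,
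$$E\sup\sum_i\omega_iG(v_i,v_i')\le\sqrt2\,\Lambda\,E\sup\sum_i(\omega_iv_i+\omega_i'v_i'),$$
where all signs are independent. Hence the class $\{G_j(t,R)\}$ has Rademacher average at most $\sqrt2\Lambda c_n(\mu)$.

For small $\delta$, (15), Lemma 6 and Markov's inequality bound the probability of (16) by $(m+1)e^{-n(r-4u)}$. Decreasing $\delta$ so that $m+1\le e^{un}$ gives (4). ∎

**Proof of Theorem 3.** Take $\theta_1>\theta$. Let $\mu_\pm$ put mass $e^{\pm\theta_1}/(2\cosh\theta_1)$ at $x_1$ and the rest at $x_0$. The two laws have the same $\sigma$, and
$$\|\mu_+-\mu_-\|_{\mathcal F}=2\sigma\sinh\theta_1>2\epsilon\sigma .$$
So on every sample, $T_n$ errs by more than $\epsilon\sigma$ for at least one of them.

At least $2^n/(n+1)$ samples contain $x_1$ exactly $\lfloor n/2\rfloor$ times. Each has probability at least $e^{-\theta_1}(2\cosh\theta_1)^{-n}$ under both laws. The two error probabilities therefore sum to at least $e^{-\theta_1}(\cosh\theta_1)^{-n}/(n+1)$. Let $\theta_1\downarrow\theta$. ∎

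## 5. Some Applications of the Results of Section 4

The first application returns to the equicontinuous families of [20]. No moment of the envelope is required in that case.

**Theorem 5.** *Let $0<\sigma(\mu)<\infty$. Suppose that either (i) $\mathcal F$ is equicontinuous, or (ii) $E\|\mu_n-\mu\|_{\mathcal F}\to0$. Then for each $\epsilon>0$,*
$$\limsup_n\frac1n\log\Pr\{\|\hat\mu_n-\mu\|_{\mathcal F}>\epsilon\,\sigma(\mu)\}\le-\tfrac12\log(1+\epsilon^2).$$
*Case (i) includes mean estimation in every separable Banach space.*

*Proof.* By Theorem 2 it suffices to show that $c_n(\mu)\to0$.

(i) By the triangle inequality, $\mathcal R$ is equicontinuous along with $\mathcal T$. Take a compact set of mass at least $1-\eta$. By Ascoli's theorem, $\tanh\mathcal T$ and $\tanh\mathcal R$ have finite uniform $\eta$-nets on it. So each has Rademacher average at most $3\eta+o(1)$.

(ii) Symmetrization gives $\operatorname{Rad}_n(\mathcal T)\to0$, and contraction gives the same for $\tanh\mathcal T$. In the definition of $\mathcal R$, replace each $t_f^2$ by $\min(t_f^2,M^2)$. Also replace $\tanh\sqrt v$ by $\tanh\sqrt{v+\eta^2}$, which is $(2\eta)^{-1}$-Lipschitz on $v\ge0$. Convex hulls do not increase Rademacher averages, so two applications of contraction give
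$$\operatorname{Rad}_n(\tanh\mathcal R)\le\mu\{\sup_f|t_f|>M\}+\eta+\frac M\eta\operatorname{Rad}_n(\mathcal T).$$
Let $n\to\infty$, and then let $M\to\infty$ and $\eta\to0$, using (5). ∎

In Hilbert space the dimension may grow almost as fast as the sample size.

**Theorem 6.** *Let $\mathcal X$ be a nonzero separable Hilbert space and let $1\le k_n=o(n)$. Let $\mathcal P_n$ be the set of laws whose covariance operator $\Sigma$ satisfies $0<\operatorname{tr}\Sigma\le k_n\|\Sigma\|<\infty$. Write $m_\mu$ for the mean of $\mu$. Then for each $\epsilon>0$,*
$$\lim_n\frac1n\log\inf_{T_n}\sup_{\mu\in\mathcal P_n}\Pr\{\|T_n-m_\mu\|>\epsilon\|\Sigma\|^{1/2}\}=-\tfrac12\log(1+\epsilon^2),$$
*and the mean of $\hat\mu_n$ attains the limit.*

*Proof.* Normalize so that $m_\mu=0$ and $\sigma(\mu)^2=\|\Sigma\|=1$. Then $\operatorname{Rad}_n(\mathcal T)\le\sqrt{k_n/n}$.

A member of $\mathcal R$ has the form $R(x)=(\sum_j\lambda_j\langle v_j,x\rangle^2)^{1/2}$, with $\|v_j\|\le1$ and convex weights $\lambda_j$. Let $Y=\sum_j\sqrt{\lambda_j}\,\gamma_jv_j$, where the $\gamma_j$ are independent standard normal variables. Then $R(x)=\sqrt{\pi/2}\,E|\langle Y,x\rangle|$ and $E\|Y\|\le1$. Consequently
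$$\sup_{R\in\mathcal R}\sum_i\omega_iR(X_i)\le\sqrt{\pi/2}\,\sup_{\|v\|\le1}\sum_i\omega_i|\langle v,X_i\rangle| .$$
Contraction now gives $c_n(\mu)\le3\sqrt{k_n/n}$, uniformly on $\mathcal P_n$. Theorem 2 yields the upper bound. Theorem 3 yields the lower bound, since two-point laws belong to $\mathcal P_n$. ∎

Finally, let $\mathcal X=R^1$ and let $\mathcal F$ consist of the identity. The likelihood equations for the location $m$ and squared scale $V$ of Student's distribution with $\nu>1$ degrees of freedom are
$$\sum_ip_i(X_i-m)=0,\qquad\sum_ip_i(X_i-m)^2=V,\qquad p_i=\frac1n\cdot\frac{\nu+1}{\nu+(X_i-m)^2/V}. \tag{20}$$
If one value has empirical mass at least $\nu/(\nu+1)$, let $m_{n,\nu}$ be that value. Otherwise let $m_{n,\nu}$ be the location given by (20). This is the usual maximum likelihood estimate with its usual extension [8, 11].

**Theorem 7.** *Let $\epsilon>0$, $\theta=\operatorname{arsinh}\epsilon$ and*
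$$\nu(\epsilon)=\frac{\theta+\tanh\theta}{\theta-\tanh\theta}.$$
*If $\nu=\nu(\epsilon)$, then for every $n$ and every law with mean $m_\mu$ and finite variance $\sigma^2$,*
$$\Pr\{|m_{n,\nu}-m_\mu|>\epsilon\sigma\}\le\tfrac12(n+1)(n+2)\,(1+\epsilon^2)^{-n/2}.$$
*For every other $\nu>1$ there is a two-point law under which this probability decays with a strictly smaller exponent.*

*Proof.* The equations (20) imply $\sum p_i=1$. For $D_{ij}=(X_i-X_j)^2$ we have $(Dp)_i=(X_i-m)^2+V$, where $m$ and $V$ are the mean and variance of $p$. So (20) is equivalent to (6) with $b=(\nu-1)/(\nu+1)$ in place of $\beta$. By the convexity in Lemma 1, its solution is the minimizer of (2) with $\kappa=1/(\nu+1)$. If $\nu=\nu(\epsilon)$, then $b=\beta$, and Theorem 1 applies with $N=2$.

Suppose $b\ne\beta$. For a sample from $\{-1,1\}$ with mean $\bar X\in(-b,b)$, the marginal of $\Gamma$ is uniform, so (6) gives $m_{n,\nu}=\bar X/b$. In the notation (7), let $\mu$ be the law on $\{-1,1\}$ with mean $\tanh(\chi+d)$. The error equals $\epsilon\sigma$ when $\bar X=ba$, and exceeds it when $\bar X$ is slightly smaller. As $\chi\to0$,
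$$\mathrm{kl}\big(ba,\tanh(\chi+d)\big)=r+\psi-bad+\mathrm{kl}(ba,a)=r+\theta(\beta-b)\chi+O(\chi^2).$$
This is less than $r$ for small $\chi$ of the appropriate sign. The binomial large deviation lower bound completes the proof. ∎

As $\epsilon$ increases from $0$ to $\infty$, $\nu(\epsilon)$ decreases from $\infty$ to $1$. Thus each Student likelihood strictly between the normal and the Cauchy has the optimal exponent, over all laws with finite variance, for exactly one accuracy.

## 6. Acknowledgements

Several ideas used here come from elsewhere. Choosing weights to reduce the largest directional variance is a standard device in robust estimation; see [7]. The volume argument for Theorem 1 comes from universal portfolios [3], and mixtures of this kind were applied to moment-constrained divergences in [1]. Lemma 6 is in the spirit of the mean-field bounds in [2, 5]. To my knowledge, the tuning (1), Lemmas 3 and 4, and the resulting upper bounds are new.
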